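# On the Existence of Recursive Optimizers: Canonical Forms, Source Code and Turing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive optimizer translates every program of every function in a given class into a program that is fastest modulo a recursive operator. We study optimizers in arbitrary Blum measures. If "fastest" means being a compression index, every optimizer can be replaced, with no change of the operator, by one that is canonical and uses only the graph of the function and a bound on its least program. A class has such an optimizer for some operator if and only if it is reliably identifiable with a point of convergence computable from any program. For almost everywhere optimal programs, we exhibit an optimizable class that has neither a canonical nor a black-box optimizer. For sufficiently large factors we also determine the exact oracle needed to optimize all functions that have a fastest program: $\emptyset'$ for compression indices, $\emptyset''$ for weakly optimal programs, and $\emptyset'''$ for almost everywhere optimal programs. Finally, we settle Zeugmann's question on changing the measure and prove two of his three conjectured strict inclusions in every measure.

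## 1. Introduction

Suppose that every function in a class has a fastest program, modulo a recursive factor. When can such a program be computed from an arbitrary one? Alton [1] showed that this is impossible in general. Zeugmann [10] strengthened that result and found classes of arbitrarily complex functions for which it is possible. He also surveyed the corresponding problems for inference in the limit [11].

The optimizers constructed in [10] are of two special kinds. Either they see only the graph of the function, or they standardize in the sense of Kinber [6], returning the same output for all programs of one function. An arbitrary optimizer may inspect its input, reuse parts of it, and treat equivalent programs differently. Three questions therefore remain. Which classes can be optimized at all? What does an optimizer gain from the source code? How unsolvable is optimization when no optimizer exists?

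We answer the first two questions completely for compression indices. Every optimizer can be made to standardize, and the only useful information in the source code, beyond the graph, is its size. This yields a characterization of the optimizable classes in which complexity is not mentioned. For almost everywhere optimal programs both conclusions fail. We answer the third question, for sufficiently large factors, by computing three Turing degrees. In particular, an oracle for program equivalence does not suffice to find almost everywhere optimal programs.

Two earlier results are close to ours. Blum and Blum [2] proved that a class is reliably identifiable on the recursive functions if and only if, for some general recursive operator, all its members possess compression indices. Our characterization concerns computing these indices. Hoyrup and Rojas [5] proved that, for computing a *single-valued* map of a recursive function, a program is worth as much as the graph together with a bound on the least program. That kind of input had been studied by Freivalds and Wiehagen [4]. An optimizer has many admissible outputs, so the theorem of [5] does not apply to it. Indeed, we shall see that the analogue holds for one notion of fastest program and fails for another.

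Section 2 fixes the terminology. Section 3 describes fastest programs without reference to complexity and applies this to problems left open in [10]. The main theorems are stated in Section 4, and Section 5 contains the proofs.

## 2. Basic definitions and notations

For recursion theory we refer to [8]. We write $P$ and $R$ for the partial recursive and the recursive functions of one variable, and $R^2$ for the recursive functions of two variables. A *predicate* is a function from $R$ with values in $\{0,1\}$. A function has *finite support* if it is zero almost everywhere (a.e.). We abbreviate "infinitely often" by i.o. and put $\max\emptyset=0$.

A *complexity measure* $(\varphi,\Phi)$ consists of an acceptable numbering $\varphi$ and cost functions $\Phi_i$ such that $\Phi_i$ and $\varphi_i$ have the same domain and "$\Phi_i(x)=y$" is decidable [3]. The least program of $f$ is $\min_\varphi f$. Finite sequences are identified with their codes and with functions on initial segments of $\mathbb N$. We put $f|n=(f(0),\dots,f(n-1))$. Thus $\sigma\subseteq\varphi_i$ is a recursively enumerable (r.e.) relation. The pairing function $\langle\cdot,\cdot\rangle$ is Cantor's, and $f_r=0^r10^\infty$.

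TEO is the set of effective operators that map $R$ into $R$. GRO is the set of general recursive operators, which map every total function to a total function. We regard GRO as a subset of TEO. For $\mathcal O\in\mathrm{TEO}$, the value $\mathcal O(\Phi_j,x)$ is partial recursive in $j,x$, and it is defined whenever $\varphi_j\in R$. A function $h\in R^2$ acts as the operator $(g,x)\mapsto h(x,g(x))$. We write $\mathcal O\ge\mathcal O'$ if $\mathcal O(g,x)\ge\mathcal O'(g,x)$ for all $g\in R$ and all $x$.

The following notions are those used in [10].

**Definition 2.1.** Let $\mathcal O\in\mathrm{TEO}$ and $\varphi_i=f\in R$. The program $i$ is

- (WOPT) *weakly $\mathcal O$-optimal* if, for almost all programs $j$ of $f$, $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ i.o.;
- (OPT) *$\mathcal O$-optimal* if, for all programs $j$ of $f$, $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ a.e.;
- (COMP) an *$\mathcal O$-compression index* if $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})$ for all programs $j$ of $f$ and all $x$;
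- (ACOMP) an *absolute $\mathcal O$-compression index* if $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,x\})$ for all $x,j$ such that $\varphi_j$ agrees with $f$ up to the largest argument used in computing the right-hand side.

If X is one of these four labels, we speak of an *$\mathcal O$-X program*. The first three properties are preserved when $\mathcal O$ is enlarged. Moreover, COMP implies OPT, and OPT implies WOPT.

**Definition 2.2.** Let $U\subseteq R$.

(A) An *$\mathcal O$-X optimizer* for $U$ is a function $\psi\in P$ such that $\psi(e)$ is an $\mathcal O$-X program of $\varphi_e$ whenever $\varphi_e\in U$.

(B) It is *canonical* if $\varphi_e=\varphi_{e'}\in U$ implies $\psi(e)=\psi(e')$. The classes with a canonical $\mathcal O$-X optimizer form the family $\mathcal O$-FSX$(\varphi,\Phi)$. If $\psi(e)$ is only required to be a program of $\varphi_e$, we obtain the family FS.

(C) A *black-box $\mathcal O$-X optimizer* for $U$ is an oracle machine which, given an oracle $f\in U$ and any $k\ge\min_\varphi f$, halts with an $\mathcal O$-X program of $f$. The classes for which this is possible without $k$ form the family $\mathcal O$-FINX$(\varphi,\Phi)$.

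**Definition 2.3.** A strategy $M\in R$ *identifies* $U$ if, for every $f\in U$, the sequence $(M(f|n))_{n\in\mathbb N}$ converges to a program of $f$. It is *reliable* if, for every $f\in R$ on which this sequence converges, the limit is a program of $f$.

**Definition 2.4.** A relation $S\subseteq\mathbb N^2$ is *sound* if $S(i,j)$ and $\varphi_j\in R$ imply $\varphi_i=\varphi_j$. It *certifies* $i$ if $\varphi_i\in R$ and $S(i,j)$ holds for every program $j$ of $\varphi_i$.

We write a $\Sigma_2$ relation as $S(i,j)\Leftrightarrow\exists n\,\forall t\,Q(i,j,n,t)$, with $Q$ primitive recursive. The number $n$ is a *witness* if $\forall t\,Q(i,j,n,t)$, and otherwise it *fails*. Failure is r.e. For a $\Pi_1$ relation we take $Q$ independent of $n$.

## 3. Basic results

Our first theorem says that a program is fastest when its termination follows, in a simple way, from the termination of any equivalent program. The idea of describing speed through arithmetical complexity appears, for r.e. sets, in Soare [9].

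**Theorem 3.1.** *For every measure and every set $I$ of programs of recursive functions, the following are equivalent.*

1. *For some $\mathcal O\in\mathrm{TEO}$, all members of $I$ are $\mathcal O$-compression indices.*
2. *The same holds for some $\mathcal O\in\mathrm{GRO}$.*
3. *Some sound $\Pi_1$ relation certifies all members of $I$.*

*The equivalence also holds with "$\mathcal O$-optimal" and "$\Sigma_2$". Moreover, for each $\mathcal O\in\mathrm{TEO}$ the set of absolute $\mathcal O$-compression indices satisfies (3).*

By [10, Theorem 3.4], results on optimal and weakly optimal programs can be transferred between measures. The same question was left open there for compression indices and for absolute ones. The answer is positive in the first case.

**Corollary 3.2.** *For all measures $(\varphi,\Phi)$, $(\varphi^*,\Phi^*)$ and every $\mathcal O\in\mathrm{TEO}$ there is an $\mathcal O^*\in\mathrm{GRO}$ such that*
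$$\mathcal O\text{-FINCOMP}(\varphi,\Phi)\subseteq\mathcal O^*\text{-FINCOMP}(\varphi^*,\Phi^*),$$
$$\mathcal O\text{-FSCOMP}(\varphi,\Phi)\subseteq\mathcal O^*\text{-FSCOMP}(\varphi^*,\Phi^*).$$
*The same is true with* ACOMP *on the left-hand sides.*

In the second case it is negative. Say that a measure has *property* (Z) if every function of finite support has a program $j$ with $\Phi_j=0^\infty$. The work space measure used for [10, Theorem 3.2] is an example, since a table can be kept in the finite control.

**Theorem 3.3.** *Let $(\varphi,\Phi)$ have property* (Z). *There is a class $V$ such that*

1. *$V\in\mathcal O^*$-FINACOMP$(\varphi^*,\Phi^*)$ for some measure $(\varphi^*,\Phi^*)$ and some $\mathcal O^*\in\mathrm{GRO}$;*
2. *$V\in\mathcal O$-FINCOMP$(\varphi,\Phi)$ for all sufficiently large $\mathcal O$;*
3. *$V\notin\mathcal O$-FSACOMP$(\varphi,\Phi)$ for every $\mathcal O\in\mathrm{TEO}$.*

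The other three notions can be separated in every measure.

**Theorem 3.4.** *For every measure there are $h\in R^2$ and classes of predicates $U_1\in h$-FINOPT$(\varphi,\Phi)$ and $U_2\in h$-FINWOPT$(\varphi,\Phi)$ such that, for every $\mathcal O\in\mathrm{TEO}$, $U_1$ has no $\mathcal O$-COMP optimizer and $U_2$ has no $\mathcal O$-OPT optimizer.*

At the end of [10, Section 4] it is conjectured that, for sufficiently large $\mathcal O$,
$$\mathcal O\text{-FSACOMP}\subsetneq\mathcal O\text{-FSCOMP}\subsetneq\mathcal O\text{-FSOPT}\subsetneq\mathcal O\text{-FSWOPT}.$$
Theorem 3.4 proves the second and third strict inclusions. It also gives the conjectured improvement of [10, Theorem 4.8]. Theorem 3.3 proves the first strict inclusion for measures with property (Z) and large operators whose values $\mathcal O(g)$ are nondecreasing functions. We do not decide it in the other cases.

## 4. Main results

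We now turn to optimizers on which no restriction is placed.

**Theorem 4.1.** *For every measure, every $\mathcal O\in\mathrm{TEO}$ and every $U\subseteq R$, the following are equivalent.*

1. *$U$ has an $\mathcal O$-COMP optimizer.*
2. *$U$ has a canonical $\mathcal O$-COMP optimizer, that is, $U\in\mathcal O$-FSCOMP$(\varphi,\Phi)$.*
3. *$U$ has a black-box $\mathcal O$-COMP optimizer.*

*The output in (3) can be made independent of $k$. The same statements hold for* ACOMP.

No effectiveness is assumed of $U$. The operator is the same in all three conditions, so a linear or polynomial factor is preserved exactly.

One consequence is that an optimizer producing compression indices always yields a decision procedure for equivalence among the programs of functions from $U$. By [10, Theorem 3.1], the converse fails even when all functions in $U$ have $h$-compression indices. The next theorem gives the exact condition.

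**Theorem 4.2.** *For every measure and every $U\subseteq R$, the following are equivalent.*

1. *$U$ has an $\mathcal O$-COMP optimizer for some $\mathcal O\in\mathrm{TEO}$ (equivalently, for some $\mathcal O\in\mathrm{GRO}$).*
2. *There are a reliable strategy $M$ identifying $U$ and a function $b\in P$ such that, whenever $\varphi_e\in U$, $b(e)$ is defined and $M(\varphi_e|n)$ is constant for $n\ge b(e)$.*

For almost everywhere optimal programs, Theorem 4.1 fails. It fails even if the output program may call the source program as a subroutine at run time. To express this, call $w\in R^2$ a *semantic $\mathcal O$-optimizer* for $U$ if

- $\varphi_e=\varphi_{e'}$ implies $\varphi_{w(e,k)}=\varphi_{w(e',k)}$, for all $e,e',k$, and
- $w(e,k)$ is an $\mathcal O$-optimal program of $\varphi_e$ whenever $\varphi_e\in U$ and $k\ge e$.

The first condition applies to partial functions too. It permits sequential and parallel calls of $e$, but the resulting function must not depend on the text or the running time of $e$.

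**Theorem 4.3.** *For every measure there are $h\in R^2$ and a class $U$ of predicates of finite support such that $U$ has an $h$-OPT optimizer and equivalence is decidable among the programs of functions from $U$, but*

1. *$U\notin\mathrm{FS}$;*
2. *no oracle machine computes a program of every $f\in U$ from $f$ and an arbitrary $k\ge\min_\varphi f$;*
3. *$U$ has no semantic $\mathcal O$-optimizer for any $\mathcal O\in\mathrm{TEO}$.*

Finally we consider Alton's problem of optimizing all functions that have a fastest program. Let $U_{\mathrm X}(h)$ be the class of functions that have an $h$-X program. An *$A$-recursive optimizer* is defined as in Definition 2.2(A), with $\psi$ partial recursive in the set $A$.

**Theorem 4.4.** *For every measure there is an $H\in R^2$ with the following property. For each $h\in R^2$ with $h\ge H$ there is an $\mathcal O_h\in\mathrm{GRO}$ such that, for all $\mathcal O\in\mathrm{TEO}$ with $\mathcal O\ge\mathcal O_h$ and all $A\subseteq\mathbb N$:*

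1. *$U_{\mathrm{COMP}}(h)$ has an $A$-recursive $\mathcal O$-COMP optimizer iff $\emptyset'\le_T A$;*
2. *$U_{\mathrm{WOPT}}(h)$ has an $A$-recursive $\mathcal O$-WOPT optimizer iff $\emptyset''\le_T A$;*
3. *$U_{\mathrm{OPT}}(h)$ has an $A$-recursive $\mathcal O$-OPT optimizer iff $\emptyset'''\le_T A$.*

*In (2) and (3) it suffices that $\mathcal O\ge h$. All three statements remain true when the classes are restricted to predicates.*

The equivalence problem for arbitrary programs has degree $\emptyset''$, and so does the set of minimal programs (Meyer [7]). Thus optimizing speed almost everywhere is exactly one jump harder than either. Alton had conjectured that the absence of optimizers is a phenomenon separate from the undecidability of equivalence, and [10] confirmed this on a particular class. Part (3) shows that the obstacle remains when all instances of the equivalence problem are answered for free.

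## 5. Proofs

We use the Recursion Theorem with parameters throughout. Together with the $s$-$m$-$n$ theorem, it allows a uniform construction to know the numbers of all the programs it defines.

**Proof of Theorem 3.1.** (2)⇒(1) is immediate.

(1)⇒(3). Let $S(i,j)$ say that $\varphi_i$ and $\varphi_j$ agree wherever both are defined, and that
$$\forall x\ [\,\mathcal O(\Phi_j,\max\{i,j,x\})\text{ is defined}\ \Rightarrow\ \Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})\,].$$
This relation is $\Pi_1$ and certifies all $\mathcal O$-compression indices. If $\varphi_j$ is total, the displayed condition makes $\varphi_i$ total. Hence $S$ is sound. For absolute indices, use $\max\{i,x\}$ instead.

For $\mathcal O$-optimal programs, replace the displayed condition by the following $\Sigma_2$ condition: for some $n$, $\varphi_i$ is defined below $n$, and $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ for every $x\ge n$ at which the right-hand side is defined.

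(3)⇒(2). We treat both cases together. Given a function $g$, compute $c^g(i,j,n,x)$ by doing the following for $t=0,1,\dots$:

- if $\Phi_i(x)=t$, return $t$;
- otherwise, if $Q(i,j,n,t)$ is false or "$\Phi_j(t)=g(t)$" is false, return $0$.

Suppose that $g$ is total and the loop never ends. Then $\Phi_j=g$ and $S(i,j)$ holds. By soundness $\varphi_i$ is total, so the loop does end. Therefore
$$\mathcal O(g,m)=\max\{c^g(i,j,n,x)\mid i,j,n,x\le m\}$$
is a general recursive operator.

Let $i\in I$, let $\varphi_j=\varphi_i$, and let $n$ be a witness for $S(i,j)$. Then $c^{\Phi_j}(i,j,n,x)=\Phi_i(x)$. Hence $\Phi_i(x)\le\mathcal O(\Phi_j,m)$ for all $m\ge\max\{i,j,n,x\}$, so $i$ is $\mathcal O$-optimal. In the $\Pi_1$ case we may take $n=0$, and $i$ is an $\mathcal O$-compression index. □

**Proof of Corollary 3.2.** By Rogers' isomorphism theorem there is a recursive permutation $\gamma$ with $\varphi_i=\varphi^*_{\gamma(i)}$. It carries a sound $\Pi_1$ relation certifying the (absolute) $\mathcal O$-compression indices to one certifying their images. By Theorem 3.1, these images are $\mathcal O^*$-compression indices in $(\varphi^*,\Phi^*)$ for a single $\mathcal O^*\in\mathrm{GRO}$. Now replace a canonical optimizer $\psi$ by $\gamma\psi\gamma^{-1}$, and apply $\gamma$ to the output of an identifying machine. □

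**Proof of Theorem 3.3.** Take a measure with $\Phi_i^*\ge\varphi_i^*$ for all $i$. By [10, Theorem 4.4 and the discussion following it], there is a class $V$ that satisfies (1) and is contained in no r.e. class of recursive functions. Corollary 3.2 gives (2).

Let $i$ be an absolute $\mathcal O$-compression index of $f$ in $(\varphi,\Phi)$, and let $x\ge i$. The computation of $\mathcal O(0^\infty,x)$ uses a finite initial segment of arguments. By (Z), some $j$ with $\Phi_j=0^\infty$ computes a function that agrees with $f$ on this segment. Hence $\Phi_i(x)\le\mathcal O(0^\infty,x)$.

The total functions computable a.e. within a fixed recursive bound are contained in an r.e. class of recursive functions: cut off every program at the bound and take all finite variants. This proves (3). □

**Proof of Theorem 3.4.** Let $(\psi_r,S_r)$ run effectively through all pairs consisting of a partial recursive function and a presentation of a $\Sigma_2$ relation. Let $j_r$ be a program of $f_r$, computed from $r$.

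For each of the two classes we define programs $e=e(r)$. Let $s\le\infty$ be the number of steps in the computation of $i=\psi_r(e)$. If $s=\infty$, no argument is *critical*. Otherwise the only critical argument for $U_1$ is $r+1+s$, and the critical arguments for $U_2$ are the even $x>r+s$. Being critical is decidable.

At a noncritical $x$, put $\varphi_e(x)=f_r(x)$. At a critical $x$, wait for one of the following events and act on the first that is found:

- (α) $\varphi_i(x)$ converges. Output $1\dot-\varphi_i(x)$.
- (β) Every $n\le x$ fails for $S_r(i,j_r)$. Output $0$.

The class consists of the total functions among the $\varphi_{e(r)}$. The position of the first $1$ reveals $r$, so $e(r)$ can be found from the graph. Put
$$h(x,y)=\max\{\Phi_{e(r)}(x)\mid r\le x,\ x\text{ is noncritical for }r\},$$
where the maximum ranges over both constructions. The total programs $e(r)$ are then $h$-optimal in the first construction and weakly $h$-optimal in the second.

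Suppose that an optimizer of the excluded kind exists. By Theorem 3.1 we may choose $r$ so that $\psi_r$ is this optimizer and $S_r$ is sound and certifies its outputs on the class. For $U_1$ we choose $S_r$ in $\Pi_1$ form.

At a critical argument, either $S_r(i,j_r)$ holds and $\varphi_i=f_r$, or every $n$ fails. So $\varphi_e$ is total and belongs to the class. Consequently $s<\infty$ and $\varphi_i=\varphi_e$. Thus (α) is never acted on, $\varphi_e=f_r$, and (β) occurs at every critical argument. In both constructions this makes $S_r(i,j_r)$ false, although $S_r$ certifies $i$. □

Theorems 4.1 and 4.2 need three preparatory steps. A *test system* is an r.e. set $W$ of pairs $(i,\sigma)$, read "$\sigma$ refutes $i$", such that whenever $f\in R$ and $\varphi_i\ne f$, some initial segment of $f$ refutes $i$. Note that $\varphi_i$ may be a proper subfunction of $f$. A program $i$ *passes* if $\varphi_i\in R$ and no initial segment of $\varphi_i$ refutes $i$.

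The first lemma is a version, for individual programs, of the connection between compression and reliability found in [2].

**Lemma 5.1.** *A set of programs is certified by some sound $\Pi_1$ relation if and only if all its members pass some one test system.*

**Proof.** Given a test system, use the relation "no $\sigma\subseteq\varphi_j$ refutes $i$".

Conversely, let $S$ be sound and $\Pi_1$. Define programs $j=j(i,e)$ as follows. Let $s\le\infty$ be the step at which $S(i,j)$ is found to be false, and put
$$\varphi_j(x)=\begin{cases}\varphi_e(x)&\text{if }x<s,\\ \varphi_i(x)&\text{if }x\ge s.\end{cases}$$
Whenever $s<\infty$ and $\varphi_e$ is defined below $s$, enumerate $(i,\varphi_e|s)$ into $W$.

Let $f=\varphi_e\in R$ and $\varphi_i\neq f$. If $s=\infty$, then $\varphi_j=f$ and $S(i,j)$ holds, contrary to soundness. So $f|s$ refutes $i$, and $W$ is a test system.

If a segment $\varphi_e|s\subseteq\varphi_i$ is enumerated for $i$, then $\varphi_j=\varphi_i$ while $S(i,j)$ is false. So $i$ is not certified. □

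The next lemma removes the need for source code. We submit to the optimizer more programs than there are candidates for the function, so that at least one of its answers remains trustworthy.

**Lemma 5.2.** *Let $W$ be a test system and let $\psi\in P$. Suppose that, whenever $\varphi_e\in U$, $\psi(e)$ is a program of $\varphi_e$ that passes. Then there are an r.e. set $E$, containing no program of a function from $U$, and an r.e. set $B$ of triples $(\sigma,n,q)$ such that:*

(a) *if $(\sigma,n,q)\in B$, $i\le n$, $i\notin E$ and $\sigma\subseteq\varphi_i\in R$, then $\varphi_q=\varphi_i$;*

(b) *for every $f\in U$ and every $n$ there is a triple $(\sigma,n,q)\in B$ with $\sigma\subseteq f$.*

**Proof.** For each pair $(e,n)$ we run a procedure that defines $n+2$ programs $d_0,\dots,d_{n+1}$.

*Phase 1.* Let $s\le\infty$ be the number of steps needed to compute all the values $p_l=\psi(d_l)$. For $x<s$, put $\varphi_{d_l}(x)=\varphi_e(x)$ for every $l$. If $s<\infty$ and $\varphi_e$ turns out to be defined below $s$, put $\sigma=\varphi_e|s$ and enter Phase 2.

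*Phase 2.* Initially all $l\le n+1$ are *free* and all $i\le n$ are *unmarked*. Search for a free $l$ and an unmarked $i$ such that $\sigma\subseteq\varphi_i$ and some $\tau\subseteq\varphi_i$ refutes $p_l$. When they are found, mark $i$, enumerate $i$ into $E$, declare $l$ no longer free, and put $\varphi_{d_l}(x)=\varphi_i(x)$ for all $x\ge s$. Then repeat the search. Values that are never assigned remain undefined.

When $i$ is marked by means of $l$, we have $\varphi_{d_l}=\varphi_i$. If this function belonged to $U$, then $p_l$ would compute it and pass, which $\tau$ rules out. So $E$ is as required. At most $n+1$ numbers are marked, so some $l$ stays free forever.

On entering Phase 2, enumerate $(\sigma,n,q)$ into $B$, where $q$ is the following program. On input $x$, it searches for a stage of Phase 2 such that the computations $\varphi_{p_l}(x)$, for all $l$ free at that stage, converge to a common value. It outputs this value.

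Let $i$ be as in (a). Then $i$ is never marked. If $l$ stays free forever, no initial segment of $\varphi_i$ refutes $p_l$, since otherwise the last search would succeed. Thus $\varphi_{p_l}=\varphi_i$. At every stage at least one such $l$ is free, and from some stage on only such $l$ are free. Hence $\varphi_q=\varphi_i$.

For (b), let $\varphi_e=f\in U$. If $s=\infty$, every $d_l$ computes $f$, so every $\psi(d_l)$ converges, a contradiction. Hence Phase 2 is entered, with $\sigma\subseteq f$. □

The program $q$ still depends on $n$ and on the triple that is found. To make a canonical choice, we link triples with increasing $n$ into chains.

**Proposition 5.3.** *Under the hypothesis of Lemma 5.2 there is a function $\chi\in P$ witnessing $U\in\mathrm{FS}$, and condition (2) of Theorem 4.2 holds.*

**Proof.** We may assume $U\ne\emptyset$. Let $W_t,E_t,B_t$ be the finite parts of $W,E,B$ enumerated by stage $t$. A total function $g$ is *excluded at level $n$ by stage $t$* if, for each $i\le n$, either $i\in E_t$ or $(i,\tau)\in W_t$ for some $\tau\subseteq g$. This is decidable from $g$ and monotone in $t$. We note two facts.

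- (F1) If $g\in R$ is never excluded at level $n$, then $g=\varphi_i$ for some $i\le n$ outside $E$. Indeed, some $i\le n$ outside $E$ is refuted by no initial segment of $g$.
- (F2) If $\varphi_e\in U$ and $n\ge\psi(e)$, then $\varphi_e$ is never excluded at level $n$. Indeed, $\psi(e)$ passes and is not in $E$.

For each $m$ we define *track $m$*, a recursive sequence $(\tau_t,n_t,q_t)_{t\in\mathbb N}$. It starts with the $m$-th triple enumerated into $B$. If $\Phi_{q_t}(|\tau_t|)\le t$ is false, nothing changes at stage $t+1$. Otherwise:

1. Let $\tau_{t+1}$ be $\tau_t$ followed by $\varphi_{q_t}(|\tau_t|)$.
2. If $B_t$ contains a triple $(\sigma,n_t+1,q)$ with $\sigma\subseteq\tau_{t+1}$, take the first one and put $(n_{t+1},q_{t+1})=(n_t+1,q)$. If not, keep $n_t$ and $q_t$.

At every stage there is a $\sigma\subseteq\tau_t$ with $(\sigma,n_t,q_t)\in B$. Choose a one-one function $a\in R$ such that $\varphi_{a(m)}=\bigcup_t\tau_t$.

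A total function $g$ *follows* the track *at stage $t$* if $\tau_t\subseteq g$ and $g$ is not excluded at level $n_t$ by stage $t$. It *follows* the track if it does so at every stage.

**Claim 1.** *If $g\in R$ follows track $m$, then $\varphi_{a(m)}=g$.*

Otherwise $\tau_t$ is eventually constant. Then so are $n_t$ and $q_t$, say with values $n$ and $q$. The function $g$ is never excluded at level $n$. By (F1) and Lemma 5.2(a), $\varphi_q=g$. Since $g$ is total, $\tau_t$ is extended once more, a contradiction.

**Claim 2.** *Let $f=\varphi_e\in U$. If $\tau_t\subseteq f$ and $n_t\ge\psi(e)$, then $f$ follows the track at all stages $t'\ge t$.*

Lemma 5.2(a), with $i=\psi(e)$, gives $\varphi_{q_t}=f$. Hence $\tau_{t+1}\subseteq f$. The claim follows by induction and (F2).

**Claim 3.** *If $f\in U$ follows a track, then $n_t\to\infty$ on that track.*

By Claim 1, $\tau_t$ is extended infinitely often and its union is $f$. Suppose that $n_t$ is eventually equal to $n$. By Lemma 5.2(b) there is a triple $(\sigma,n+1,q)\in B$ with $\sigma\subseteq f$. It is available at every sufficiently late extension, so $n_t$ increases again.

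Now let $f=\varphi_e\in U$. By Lemma 5.2(b) with $n=\psi(e)$, and Claim 2, $f$ follows some track. Moreover, from $e$ and $m$ we can decide whether $f$ follows track $m$. Inspect the stages in order. Answer "no" if $f$ does not follow at the current stage. Answer "yes" if it does and $n_t\ge\psi(e)$. The procedure halts by Claim 3 and is correct by Claim 2.

Thus we can compute from $e$ the least track $m(f)$ that $f$ follows. This number depends on $f$ alone. By Claim 1, $\chi(e)=a(m(f))$ witnesses $U\in\mathrm{FS}$.

It remains to define $M$ and $b$. A finite sequence $\rho$ *rejects* a track if, for some $t\le|\rho|$, either $\tau_t$ is incompatible with $\rho$, or exclusion at level $n_t$ by stage $t$ is established using only segments $\tau\subseteq\rho$. Put $M(\rho)=a(m)$, where $m$ is least such that $m=|\rho|$ or $\rho$ does not reject track $m$.

Along a total function $g$ these numbers $m$ are nondecreasing. They converge to the least track followed by $g$ if there is one, and tend to infinity otherwise. Since $a$ is one-one, Claim 1 shows that $M$ is reliable and identifies $U$. Let $b(e)$ be the least $n$ with $M(\varphi_e|n)=\chi(e)$. □

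**Proof of Theorem 4.1.** Clearly (2) implies (1). So does (3): on input $e$, run the machine with oracle $\varphi_e$ and $k=e$.

Let $\psi$ be as in (1). By Theorem 3.1 and Lemma 5.1, the hypothesis of Lemma 5.2 holds. Take $\chi$ from Proposition 5.3. Then $\psi\circ\chi$ is a canonical optimizer with the same operator, which proves (2).

For (3), given $f$ and $k$, search for $(\sigma,k,q)\in B$ with $\sigma\subseteq f$. The search succeeds by Lemma 5.2(b). Part (a), with $i=\min_\varphi f$, gives $\varphi_q=f$. Output $\psi(\chi(q))$, which does not depend on $k$. The argument for ACOMP is identical. □

**Proof of Theorem 4.2.** (1)⇒(2) follows from Theorem 3.1, Lemma 5.1 and Proposition 5.3.

Conversely, by padding choose a strictly increasing $c\in R$ with $\varphi_{c(\sigma)}=\varphi_{M(\sigma)}$. Let $S(i,j)$ say that

- $i=c(\sigma)$ for some $\sigma$,
- $\varphi_j$ has no value that contradicts $\sigma$, and
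- $M(\rho)=M(\sigma)$ whenever $\sigma\subseteq\rho\subseteq\varphi_j$.

The range of $c$ is decidable and $\sigma$ can be recovered from $i$, so $S$ is $\Pi_1$. It is sound because $M$ is reliable. For $\varphi_e\in U$, the number $\psi(e)=c(\varphi_e|b(e))$ is a program of $\varphi_e$ certified by $S$. Theorem 3.1 provides the required operator in GRO. □

**Proof of Theorem 4.3.** Call a partial recursive function $\pi(k,\tau,x)$ a *safe predictor* for $U$ if the following holds for all $f\in U$ and $k\ge\min_\varphi f$: we have $\pi(k,\tau,\cdot)\subseteq f$ for every $\tau\subseteq f$, with equality for at least one such $\tau$.

**Claim 1.** *A class without a safe predictor satisfies (1), (2) and (3).*

A machine as in (2) yields a safe predictor. Run it on $k$, answering its queries from $\tau$ and diverging on any other query. If it outputs $i$, return $\varphi_i(x)$.

Suppose that $\chi$ witnesses $U\in\mathrm{FS}$. We obtain a machine as in (2) by the argument of [5, Lemma 3.1]. Let $d(e,i)$ behave like $\varphi_e$ below $s(e,i)$ and like $\varphi_i$ from there on, where $s(e,i)\le\infty$ is the step at which $\chi(d(e,i))$ and $\chi(e)$ are found to be defined and equal. Given $f$ and $k$, search for an $e$ such that $s(e,i)<\infty$ and $f|s(e,i)\subseteq\varphi_e$ for all $i\le k$, and output $\chi(e)$. Every program $e$ of $f$ qualifies, because $s(e,i)=\infty$ would make $d(e,i)$ a program of $f$. For the $e$ that is found, $d(e,\min_\varphi f)$ computes $f$. Hence $\chi(e)$ computes $f$.

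Finally, suppose that $w$ is a semantic $\mathcal O$-optimizer. Let $S$ be a sound $\Sigma_2$ relation certifying all $\mathcal O$-optimal programs. Define programs $d(i,k)$, with $K(k)=\max\{k,d(0,k),\dots,d(k,k)\}$, by
$$\varphi_{d(i,k)}(x)=\begin{cases}\varphi_i(x)&\text{if every }n\le x\text{ fails for }S(w(d(i,k),K(k)),i),\\ \text{undefined}&\text{otherwise.}\end{cases}$$
Put $\pi(k,\tau,\cdot)=\varphi_{w(\hat\tau,K(k))}$, where $\hat\tau$ is a program of the finite function $\tau$.

Let $f=\varphi_i\in U$ with $i\le k$, and write $d=d(i,k)$ and $K=K(k)$. If $S(w(d,K),i)$ were false, then $d$ would compute $f$. Then $w(d,K)$ would be a certified program of $f$, a contradiction. So the relation holds, with a least witness $n$. It follows that $\varphi_d=f|n$, while soundness gives $\varphi_{w(d,K)}=f$. Hence $\pi(k,f|n,\cdot)=f$. By the Myhill–Shepherdson theorem, the effective operator $\varphi_e\mapsto\varphi_{w(e,K)}$ is monotone under inclusion. Therefore $\pi(k,\tau,\cdot)\subseteq\varphi_{w(i,K)}=f$ for every $\tau\subseteq f$. This proves Claim 1.

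*The construction.* Let $\pi_r$ be the $r$-th partial recursive function of three variables. For each $r$ we build a function $u_r$ on which $\pi_r$ fails, and sets $D_e=D_e^r$ for $e\in\mathbb N$. The set $D_e$ will contain the arguments at which the optimized version of $e$ calls $e$.

The construction may *stop with* a number $x>r$. In that case $u_r$ is $f_r$ with the value at $x$ changed to $1$. Otherwise $u_r=f_r$. By the Recursion Theorem, the construction may use a number $k$ that bounds both a program of $f_r$ and a program which waits for the stop and then computes $u_r$. Thus $k\ge\min_\varphi u_r$.

Certain numbers will be appointed *probes*, each with a *level*. At stage $t$ we use two notions.

- A probe $x$ is *answered* if, for some $n\le x$, the computation $\pi_r(k,f_r|n,x)$ yields $0$ within $t$ steps.
- A program $e$ is *cleared* for $x$ if $x\in D_e$, or if $\Phi_e(x)\le t$ and $\varphi_e(x)=0$.

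Stage $t$, for $t=r+1,r+2,\dots$, has two steps.

1. Let $t=\langle\ell,y\rangle$. If all earlier probes of level $\ell$ are answered, appoint $t$ a probe of level $\ell$ and put $t$ into $D_e$ for every $e\ge\ell$.
2. If there is an answered probe $x<t$ for which all programs are cleared, stop with the least such $x$. Otherwise, each answered probe $x<t$ *watches* the largest $e$ that is not cleared for it. Put $t$ into $D_e$ for every watched $e$.

Only programs below the level of $x$ can fail to be cleared for $x$, so the construction is effective. A number $t$ can enter a set only at stage $t$. Hence "$t\in D^r_e$" is decidable in $r,e,t$.

**Claim 2.** *The predictor $\pi_r$ fails on $u_r$ with the bound $k$. For every program $e$ of $u_r$, the set $D_e$ is finite and $u_r$ agrees with $f_r$ outside $D_e$.*

*Case 1: the construction stops with $x$.* Then all $D_e$ are finite. For some $n\le x$ we have $f_r|n\subseteq u_r$ and $\pi_r(k,f_r|n,x)=0\ne u_r(x)$. A program $e$ of $u_r$ is cleared for $x$ and has $\varphi_e(x)=1$. So $x\in D_e$.

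*Case 2: the construction never stops.* The program watched by a given probe can only decrease. So every probe $x$ that is ever answered finally watches a fixed program $e(x)$, which is below the level of $x$. The set $D_{e(x)}$ is then cofinite, but it does not contain $x$. Consequently,
$$\text{for each }e,\text{ only finitely many answered probes }x\text{ satisfy }e(x)\le e.\tag{$*$}$$

By $(*)$, each level has finitely many answered probes. By step 1, each level therefore has finitely many probes, and the last one is never answered. Thus infinitely many probes are never answered. If $\pi_r(k,f_r|n,\cdot)=f_r$ held for some $n$, every probe $x\ge n$ would be answered. So $\pi_r$ fails on $u_r=f_r$.

Let $\varphi_e=f_r$. Step 1 puts into $D_e$ only the finitely many probes of levels at most $e$. A probe $x$ that ever watches $e$ has $e(x)\le e$, so by $(*)$ there are finitely many such probes. Each of them ceases to watch $e$ once $\varphi_e(x)=0$ has been computed. Hence $D_e$ is finite. This proves Claim 2.

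Let $U=\{u_r\mid r\in\mathbb N\}$. The two claims give (1)–(3). A program $e$ of a function from $U$ reveals $r$ as the position of the first $1$, and this decides equivalence. The optimizer finds $r$ and outputs a program $v(r,e)$ with
$$\varphi_{v(r,e)}(x)=\begin{cases}\varphi_e(x)&\text{if }x\in D^r_e,\\ f_r(x)&\text{otherwise.}\end{cases}$$
Put $h(x,y)=\max\{\Phi_{v(r,e)}(x)\mid r,e\le x,\ x\notin D^r_e\}$. This function is recursive. By Claim 2, $v(r,e)$ is an $h$-optimal program of $u_r$. □

**Proof of Theorem 4.4.** We first define $H$ and a family of predicates, independently of $\mathcal O$. The cancellation technique is that of Blum's compression theorem [3].

*A family of predicates.* For each $c$ define a partial function $T_c$ by
$$T_c(x)=1+\max\sigma+\varphi_c(\sigma)+\Phi_c(\sigma),\qquad\text{where }\sigma=T_c|x.$$
Its domain is an initial segment of $\mathbb N$. There it is strictly increasing and satisfies $T_c(x)>x$. The relation "$T_c(x)\le z$" is decidable in $c,x,z$.

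Put $x_0=0$ and $x_{b+1}=T_c(x_b)$. Let $\rho_a$ be the $a$-th primitive recursive function. For given $a$ and $c$, the *rank* of $x$ is $\operatorname{rk}(x)=\rho_a(b)$, where $b$ is largest such that $x_b$ is defined and $x_b\le x$. The rank is recursive in $a,c,x$.

Define $f_{a,c}(x)$ for $x=0,1,\dots$ in turn. Compute $T_c(x)$. If some uncancelled $j<\operatorname{rk}(x)$ satisfies $\Phi_j(x)\le T_c(x)$, cancel the least such $j$ and put $f_{a,c}(x)=1\dot-\varphi_j(x)$. Otherwise put $f_{a,c}(x)=0$.

Let $p(a,c,m,n)$ be a one-one recursive family of programs acting as follows. If $x\ge n$ and $\operatorname{rk}(x)\le m$, the program *skips* $x$ and outputs $0$. Otherwise it outputs $f_{a,c}(x)$.

Let $g\in R$ be a strictly increasing enumeration of programs for all predicates of finite support, and put $u(x)=\max\{\Phi_{g(l)}(y)\mid l,y\le x\}$. Define
$$H(x,z)=z+u(x)+\max\{\Phi_{p(a,c,m,n)}(x)\mid a,c,m,n\le x,\text{ and }x\text{ is skipped or }T_c(x)\le z\}.$$
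This function is recursive and nondecreasing in $z$. Because of the term $u(x)$, every predicate of finite support has an $H$-compression index.

Suppose that $T=T_c$ is total, and let $f=f_{a,c}$. Three properties follow.

- (A) If $\varphi_j=f$, then $\Phi_j(x)>T(x)$ for almost all $x$ of rank greater than $j$. Indeed, $j$ is never cancelled, so each exception cancels a number below $j$.
- (B) For each $m$, the program $p(a,c,m,n)$ computes $f$ for all large $n$. Indeed, only finitely many cancellations occur at arguments of rank at most $m$.
- (C) For $p=p(a,c,m,n)$ and almost all $x$, we have $\Phi_p(x)\le H(x,T(x))$, and also $\Phi_p(x)\le H(x,0)$ if $\operatorname{rk}(x)\le m$.

**Claim 1.** *If $T_c$ is total and $\rho_a$ takes at most one value infinitely often, then $f_{a,c}$ has an $H$-optimal program.*

Let $m$ be that value, or $0$ if there is none. Choose $p=p(a,c,m,n)$ as in (B), and let $j$ be any program of $f_{a,c}$. The intervals $[x_b,x_{b+1})$ are finite. Hence almost every $x$ has rank at most $m$ or rank greater than $j$. In either case (A) and (C) give $\Phi_p(x)\le H(x,\Phi_j(x))$, with finitely many exceptions. This proves the claim.

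*Upper bounds.* Let $h\ge H$, and let $e$ be a program of a function in the relevant class.

(1) By Theorem 3.1 and Lemma 5.1, all $h$-compression indices pass some one test system. By the same results, there is an $\mathcal O_h\in\mathrm{GRO}$ such that every program passing this system is an $\mathcal O_h$-compression index. We may assume $\mathcal O_h\ge h$. With the oracle $\emptyset'$, find an $i$ that is refuted by no $\sigma\subseteq\varphi_e$. This $i$ computes $\varphi_e$ and passes.

(2) Search for $i$ and $j_0$ such that $\varphi_i=\varphi_e$ and no $j\ge j_0$ satisfies
$$\varphi_j=\varphi_i\quad\text{and}\quad h(x,\Phi_j(x))<\Phi_i(x)\ \text{ a.e.}$$
For total $\varphi_i$ the displayed condition is $\Sigma_2$. Indeed, since $h(x,y)\ge y$, it says that for some $n$ the function $\varphi_j$ is defined and equal to $\varphi_i$ below $n$, and that for every $x\ge n$ we have $\Phi_j(x)\le\Phi_i(x)$, $\varphi_j(x)=\varphi_i(x)$ and $h(x,\Phi_j(x))<\Phi_i(x)$. So $\emptyset''$ can carry out the search, which yields a weakly $h$-optimal program.

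(3) Being an $h$-optimal program of $\varphi_e$ is a $\Pi_3$ property. So $\emptyset'''$ can find such a program.

*Lower bounds.* Let $\psi$ be an $A$-recursive optimizer of one of the three kinds, with any operator $\mathcal O\in\mathrm{TEO}$. We apply it only to predicates. We use only that its outputs are weakly $\mathcal O$-optimal or, in case (3), $\mathcal O$-optimal. By [10, Proposition 5.1], there is an $\mathcal O'\in\mathrm{GRO}$ with $\mathcal O'(\Phi_j,x)=\mathcal O(\Phi_j,x)$ a.e. for every total $\Phi_j$. We may therefore assume $\mathcal O\in\mathrm{GRO}$.

For a sequence $\sigma$ of length $x$, let $G_\sigma$ consist of the total functions $\eta$ with
$$\eta(y)\le x+H(y,\sigma(y))\ \text{ for }y<x,\qquad \eta(y)\le H(y,0)\ \text{ for }y\ge x.$$
By König's lemma we can compute from $\sigma$ a number $N(\sigma)$ such that, for every $\eta\in G_\sigma$, the computation of $\mathcal O(\eta,x)$ uses only arguments below $N(\sigma)$ and has value at most $N(\sigma)$. Fix a program $c$ of $N$. Then $T=T_c$ is total and $T(x)>N(T|x)$.

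**Claim 2.** *Let $p=p(a,c,m,n)$. For almost all $x$ such that every $y\in[x,T(x))$ has rank at most $m$, we have $\mathcal O(\Phi_p,x)\le T(x)$.*

For large such $x$, property (C) shows that $\Phi_p|T(x)$ extends to a member of $G_{T|x}$. The summand $x$ absorbs the finitely many exceptions to (C). The claim now follows from the choice of $N$.

Let $L_z$ be the $z$-th r.e. set. Compute $a=a(z)$ such that $\rho_a(b)$ is the number of elements enumerated into $L_z$ in $b$ steps. Let $e(z)$ be a program of $f_{a(z),c}$, computed from $z$. By Claim 1, this predicate has an $H$-optimal program.

**Claim 3.** *If $L_z$ is finite, then $\varphi_{e(z)}$ has finite support and $\psi(e(z))\ge|L_z|$.*

Almost all arguments have rank $m=|L_z|$. By (B) the support is finite, so $i=\psi(e(z))$ is defined in all three cases. Infinitely many programs $p(a,c,m,n)$ compute $\varphi_{e(z)}$. Weak optimality with respect to one of them, together with Claim 2, gives $\Phi_i(x)\le T(x)$ i.o. By (A), $i\ge m$. This proves the claim.

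Given a computation, choose $z$ effectively so that $L_z=\{0,\dots,s\}$ if the computation halts in exactly $s$ steps, and $L_z=\emptyset$ if it never halts. By Claim 3, $\psi(e(z))$ is defined and bounds the halting time if there is one. Thus $\emptyset'\le_T A$ in all three cases.

In cases (2) and (3), $\psi(e(z))$ is defined for every $z$. By Claim 3, $L_z$ is infinite if and only if $|L_z|>\psi(e(z))$. Once $\psi(e(z))$ is known, $\emptyset'$ decides this condition. Hence $\emptyset''\le_T A$.

Finally consider case (3). Write a $\Sigma_3$-complete set as
$$Y=\{z\mid\exists m\ \exists^\infty s\ C(z,m,s)\},$$
with $C$ primitive recursive. Put $\lambda_z(\langle m,s\rangle)=m$ if $C(z,m,s)$ holds, and $\lambda_z(\langle m,s\rangle)=\langle m,s\rangle$ otherwise. Then $z\in Y$ if and only if $\lambda_z$ takes some value infinitely often. We make this value unique by the usual device. Compute $a$ from $z$ so that
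$$\rho_a(b)=\big\langle\lambda_z(b),\ |\{b'<b\mid\lambda_z(b')<\lambda_z(b)\}|\big\rangle.$$
If $z\notin Y$, then $\rho_a$ takes no value infinitely often. If $z\in Y$, it takes exactly one, whose first component is $\liminf\lambda_z$. By Claim 1, $f_{a,c}\in U_{\mathrm{OPT}}(h)$ in both cases. Hence $A$ computes from $z$ an $\mathcal O$-optimal program $i$ of $f_{a,c}$.

If $z\notin Y$, the ranks tend to infinity, and (A) gives $\Phi_i(x)>T(x)$ a.e.

If $z\in Y$, let $m$ be the value that $\rho_a$ takes infinitely often, and choose $p=p(a,c,m,n)$ as in (B). Infinitely many intervals $[x_b,T(x_b))$ have rank $m$ throughout. For almost all of them, optimality and Claim 2 give
$$\Phi_i(x_b)\le\mathcal O(\Phi_p,x_b)\le T(x_b).$$

Therefore $z\in Y$ if and only if $\Phi_i(x)\le T(x)$ i.o. This is a $\Pi_2$ property of $i$, and we already know that $\emptyset''\le_T A$. Hence $\emptyset'''\le_T A$. □
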